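# A short proof of the unboundedness of components in strictly quasiconcave vector maximization

Claude

*Autonomous unpublished manuscript*

**Abstract** Let $(P)$ be the problem of maximizing, in the Pareto sense, finitely many continuous strictly quasiconcave functions on a closed convex set $D\subset R^n$. Hoa, Huy, Phuong and Yen proved that a disconnected efficient or weakly efficient solution set of $(P)$ has no bounded component, provided that the set is closed and has finitely many components. Their proof rests on Benoist's connectedness theorem for compact domains. We give a short direct proof, which treats both sets at once and uses no earlier result on vector optimization. It consists in maximizing one auxiliary function over the supposed bounded component. A standard fact of general topology then removes the finiteness assumption, which also covers their result on linear fractional problems. A second self-contained argument removes the closedness assumption as well, as those authors asked. It reproves Benoist's theorem and shows that the efficient frontier is contractible when $D$ is nonempty and compact.

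**Keywords** Strict quasiconcavity · Efficient solution · Weakly efficient solution · Connected component · Unboundedness

**Mathematics Subject Classification** 90C29 · 90C26

## 1 Introduction

We study the vector maximization problem

$$(P)\qquad \max\{f(x)=(f_1(x),\ldots,f_m(x)) : x\in D\}.$$

Throughout, $D\subset R^n$ is closed and convex, and each $f_i\colon D\to R$ is continuous and *strictly quasiconcave*. The last condition means that, for $x,y\in D$ and $0<t<1$,

$$f_i((1-t)x+ty)\ge \min\{f_i(x),f_i(y)\},\quad\text{with strict inequality if } f_i(x)\ne f_i(y). \tag{1.1}$$

Such functions are also called semistrictly quasiconcave.

The relations $\le$ and $<$ between vectors are understood coordinatewise. A point $y\in D$ *dominates* $x\in D$ if $f(y)\ge f(x)$ and $f(y)\ne f(x)$. It *strictly dominates* $x$ if $f(y)>f(x)$. The *efficient solution set* $E(P)$ consists of the points of $D$ that are not dominated, and the *weakly efficient solution set* $E^w(P)$ of those that are not strictly dominated. Thus $E(P)\subset E^w(P)$. The set $E^w(P)$ is always closed, since its complement in $D$ is the union over $y\in D$ of the relatively open sets $\{x\in D: f(x)<f(y)\}$.

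We write $(P_1)$ for the *linear fractional* case, in which $D$ is polyhedral and each $f_i$ is a quotient of affine functions whose denominator does not vanish on $D$. Such a quotient is constant or strictly monotone on every segment in $D$, so it satisfies (1.1).

A *component* of a set is a maximal connected subset. Components are relatively closed, and they are also relatively open if there are finitely many of them. We write $\overline M$ for the closure of $M$ and $\operatorname{dist}(x,M)$ for the Euclidean distance from $x$ to $M$.

For bounded $D$, Warburton (1983) proved that $E^w(P)$ is connected, and Choo and Atkins (1983) proved that $E^w(P_1)$ is connected by line segments. The efficient set is harder. Its connectedness was obtained by Schaible (1983) for $m=2$, by Daniilidis et al. (1997) for $m=3$, and by Hu and Sun (1993) under a closedness assumption. The general case is due to Benoist (1998).

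**Theorem 1.1** *The set $E(P)$ is connected whenever $D$ is bounded.*

On an unbounded domain, both solution sets can be disconnected. The main result of Hoa et al. (2007, Theorems 3.1 and 3.2) restricts the way in which this can happen.

**Theorem 1.2** *Each of the following sets, if it is disconnected, has only unbounded components:*

1. *$E(P)$, provided that it is closed and has finitely many components;*
2. *$E^w(P)$, provided that it has finitely many components;*
3. *$E^w(P_1)$.*

The original proof cuts $D$ by a large box, compares the solution sets of the two problems, and applies Theorem 1.1 or its counterparts for weakly efficient solutions. Most of the work therefore lies in the cited theorems, above all in Benoist's 28-page paper. Hoa et al. asked whether the closedness and finiteness assumptions can be dropped.

Later work has used scalarization and stability theorems. Yen and Yao (2011) obtained unboundedness of components for monotone affine vector variational inequalities, a class that serves to study $(P_1)$. Hieu (2018) treated the weak and the proper Pareto solution sets of monotone vector variational inequalities. For weakly efficient solutions of quasiconvex minimization problems, Hieu et al. (2025) replaced the finiteness assumption by conditions on a scalarized solution map. We know of no earlier proof of Theorem 1.2(1) that avoids Theorem 1.1.

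The purpose of this paper is to prove Theorem 1.2 directly from (1.1). This is done in Sect. 2, which is complete in itself. The remaining sections go beyond that theorem. In Sect. 3 a separate argument removes all its additional assumptions and reproves Theorem 1.1. An application to the efficient frontier is given in Sect. 4.

## 2 A direct proof of Theorem 1.2

From now on, $Z$ denotes either $E(P)$ or $E^w(P)$. For $x\in D$, put

$$S(x)=\{y\in D: f(y)\ge f(x)\}.$$

This set is closed and convex, and it contains $x$.

**Lemma 2.1**

(a) *If $x\in Z$, then $S(x)\subset Z$.*

(b) *If $x\in D$ and $S(x)$ is bounded, then $S(x)$ meets $Z$.*

*Proof* A point that dominates, or strictly dominates, a point of $S(x)$ does the same to $x$. This gives (a). For (b), maximize $f_1+\cdots+f_m$ over the compact set $S(x)$. A point dominating the maximizer would lie in $S(x)$ and have a larger sum. So the maximizer belongs to $E(P)\subset Z$. □

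The next theorem contains the whole argument.

**Theorem 2.1** *If a nonempty compact set $A\subset Z$ is open in $Z$, then $A=Z$.*

*Proof* Choose $\varepsilon>0$ such that the compact set $N=\{x\in R^n:\operatorname{dist}(x,A)\le\varepsilon\}$ satisfies $N\cap Z=A$. Suppose that there is a point $b\in Z\setminus A$, and let $a$ maximize

$$g(x)=\sum_{i=1}^m\min\{f_i(x),f_i(b)\}$$

over $A$. The sets $S(a)$ and $S(b)$ are connected subsets of $Z$, and $A$ is open and closed in $Z$. Hence $S(a)\subset A$ and $S(b)\cap A=\emptyset$. In particular $a\notin S(b)$, so $f_j(a)<f_j(b)$ for some $j$.

Let $x^k=a+\frac1k(b-a)$ for $k\ge2$. By (1.1),

$$\min\{f_i(x^k),f_i(b)\}\ge\min\{f_i(a),f_i(b)\}\qquad(i=1,\ldots,m),$$

with strict inequality for $i=j$. Thus $g\ge g(x^k)>g(a)$ on $S(x^k)$, so $S(x^k)$ does not meet $A$. It follows that $S(x^k)\not\subset N$, since otherwise Lemma 2.1(b) would give a point of $S(x^k)$ in $N\cap Z=A$.

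For large $k$ we have $x^k\in N$, so the convex set $S(x^k)$ contains a point $y^k$ with $\operatorname{dist}(y^k,A)=\varepsilon$. Let $y$ be a cluster point of $(y^k)$. Since $f(y^k)\ge f(x^k)\to f(a)$, we get $y\in S(a)\subset A$. But $\operatorname{dist}(y,A)=\varepsilon$, a contradiction. □

Assertions (1) and (2) of Theorem 1.2 follow at once. In both cases $Z$ is closed and has finitely many components. A bounded component is therefore compact and open in $Z$, and so it equals $Z$.

For assertion (3) we use a textbook fact (Engelking 1989, Theorem 6.1.23): *in a compact Hausdorff space, each component is the intersection of the open-and-closed sets containing it.* It removes the finiteness assumption for every problem $(P)$.

**Theorem 2.2** *If $Z$ is closed and disconnected, then all its components are unbounded.*

*Proof* Suppose that $M$ is a bounded component, and let $b\in Z\setminus M$. Take an open ball $B$ containing $M$ and $b$. Then $M$ is a component of the compact space $X=Z\cap\overline B$, and it misses the compact set $Q=(X\setminus B)\cup\{b\}$. By the fact just quoted and the compactness of $Q$, some open-and-closed subset $A$ of $X$ contains $M$ and misses $Q$. This set is compact, and it is open in $Z$ because $A\subset B$. Since $b\notin A$, this contradicts Theorem 2.1. □

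As $E^w(P_1)$ is closed, the proof of Theorem 1.2 is complete.

*Remark 2.1* Lemma 2.1 is classical. So is the last step in the proof of Theorem 2.1, which is the usual argument for the upper semicontinuity of convex level sets; for the related stability theory, see Bank et al. (1983). What replaces the connectedness theorems is the choice of $g$. It is nondecreasing in every objective, and it increases strictly when one moves from $a$ towards $b$.

*Example 2.1* The strict inequality in (1.1) cannot be omitted. On $D=[-1,1]$, the functions $f_1(x)=\max\{x,0\}$ and $f_2(x)=\max\{-x,0\}$ are continuous and quasiconcave, but the efficient set is $\{-1,1\}$.

## 3 Removal of the closedness assumption

If $E(P)$ is not closed, a bounded component need not be compact, and $g$ need not attain its maximum there. We handle this case by constructing efficient values that depend continuously on a parameter. The construction repeatedly moves halfway towards the best attainable value of one objective. It is in the spirit of the stepwise bargaining procedure of Raiffa (1953).

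For a nonempty compact convex set $K\subset D$ and $v\in R^m$, put

$$L(v)=\{x\in K: f(x)\ge v\},\qquad \Omega=\{v\in R^m: f(x)>v\text{ for some }x\in K\}.$$

Each $L(v)$ is compact and convex, and $\Omega$ is open.

**Lemma 3.1** *There is a continuous map $r\colon\Omega\to R^m$ such that, for each $v\in\Omega$, one has $r(v)\ge v$, the set $L(r(v))$ is nonempty, and $f$ is identically equal to $r(v)$ on this set.*

*Proof* For $v\in\Omega$, let $u_i(v)=\max\{f_i(z):z\in L(v)\}$ and $u=(u_1,\ldots,u_m)$. Then $u(v)>v$. We claim that

$$u_i(v)=\sup\{f_i(x):x\in K,\ f(x)>v\}. \tag{3.1}$$

Indeed, let $z\in L(v)$, and take $x\in K$ with $f(x)>v$. For $0<t<1$ and each $j$, we have $f_j((1-t)z+tx)>v_j$. This follows from the weak inequality in (1.1) if $f_j(z)>v_j$, and from the strict one if $f_j(z)=v_j$. Letting $t\to0$ proves (3.1).

The function $u_i$ is upper semicontinuous by its definition and the compactness of $K$. It is lower semicontinuous by (3.1). Hence it is continuous on $\Omega$.

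Let $T_i(v)$ be obtained from $v$ by replacing $v_i$ with $\frac12(v_i+u_i(v))$. Then $T_i$ is continuous and $T_i(v)\ge v$. Also $T_i(v)\in\Omega$, by (3.1).

Starting from $v^0=v$, apply $T_1,\ldots,T_m$ cyclically to obtain $v^1,v^2,\ldots$. This sequence is nondecreasing and bounded above. Define $r(v)$ to be its limit. The sets $L(v^k)$ decrease, so $u(v^k)$ and $u(v^k)-v^k$ are nonincreasing in $k$. At every step that uses $T_i$,

$$u_i(v^k)-v_i^k=2(v_i^{k+1}-v_i^k),$$

and the right-hand side tends to zero. Therefore

$$v^k\uparrow r(v),\qquad u(v^k)\downarrow r(v). \tag{3.2}$$

Both $v^k$ and $u(v^k)$ depend continuously on $v$. By (3.2), each coordinate of $r$ is both a supremum and an infimum of continuous functions, so $r$ is continuous.

Finally, $L(r(v))=\bigcap_kL(v^k)$ is nonempty by compactness. Each of its points $x$ satisfies $v^k\le f(x)\le u(v^k)$ for all $k$, whence $f(x)=r(v)$. □

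**Theorem 3.1** *If $E(P)$ is disconnected, then all its components are unbounded. The same holds for $E^w(P)$.*

*Proof* Let $M$ be a bounded component of $Z$, and let $a\in M$ and $b\in Z$. We show that $b\in M$. Choose an open ball $B$ containing $\overline M$ and $b$, and apply Lemma 3.1 to $K=D\cap\overline B$.

Pick $w\in R^m$ with $w<f(a)$ and $w<f(b)$. Let $v(t)$, $0\le t\le1$, traverse the segment from $f(a)$ to $w$ and then the segment from $w$ to $f(b)$, at constant speed on each. Then $v(t)\in\Omega$ for $0<t<1$. Put

$$C(0)=L(f(a)),\qquad C(t)=L\big(r(v(t))\big)\quad(0<t<1),\qquad C(1)=L(f(b)).$$

These sets are nonempty, compact and convex. The map $C$ has a closed graph. For $0<t<1$ this follows from the continuity of $r$, and at $t=0,1$ it follows from the inclusions $C(s)\subset L(v(s))$.

For a compact interval $I\subset[0,1]$, the union $C(I)=\bigcup_{t\in I}C(t)$ is thus compact. It is also connected. Indeed, if it were split into two disjoint nonempty closed sets, each $C(t)$ would lie in one of them, and this would split $I$ into two disjoint nonempty closed sets.

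Next we check that

$$C(t)\cap B\ne\emptyset\ \Longrightarrow\ C(t)\subset Z. \tag{3.3}$$

For $t=0,1$ this follows from Lemma 2.1(a). Let $0<t<1$ and $x\in C(t)\cap B$. If some $y\in D$ dominated $x$, then by (1.1) so would every point of the open segment $(x,y)$. Those near $x$ lie in $K$, hence in $C(t)$. This is impossible, since $f$ is constant on $C(t)$. Hence $x\in E(P)$, and $C(t)\subset S(x)\subset Z$.

Let $J=\{t\in[0,1]: C(t)\cap M\ne\emptyset\}$. Then $0\in J$. By (3.3) and convexity, $C(t)\subset M$ for every $t\in J$.

The set $J$ is closed. If $t_k\in J$ and $t_k\to t$, then the closed graph and the compactness of $K$ give a point $x\in C(t)\cap\overline M$. As $\overline M\subset B$, (3.3) yields $x\in Z\cap\overline M=M$.

The set $J$ is also open in $[0,1]$. If $t\in J$, then $C(t)\subset B$. By the closed graph and compactness, $C(I)\subset B$ for some compact interval $I$ that is a neighborhood of $t$ in $[0,1]$. By (3.3), $C(I)$ is a connected subset of $Z$. It meets $M$, so it lies in $M$, and $I\subset J$.

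Consequently $J=[0,1]$, and $b\in C(1)\subset M$. □

Theorem 3.1 answers the questions raised after Theorem 3.2 of Hoa et al. (2007). It also implies that $E(P)$ and $E^w(P)$ are connected whenever they are bounded. It therefore contains Theorem 1.1 above and Theorems 2.1 and 2.2 of that paper.

*Remark 3.1* Three ingredients of the last proof are known, and were reproved for completeness. The connectedness of $C(I)$ goes back to Naccache (1978) and Warburton (1983). The passage from local to global efficiency in (3.3) is Lemma 2.1(a) of Hoa et al. (2007). Open-and-closed arguments on a parameter set are used by Yen and Yao (2011) and Hieu et al. (2025). The additional ingredient is Lemma 3.1.

## 4 An application

Lemma 3.1 also gives information on the *efficient frontier* $f(E(P))$. Peleg (1972) proved that the set of efficient points of a closed convex subset of $R^m$ is contractible. For related results in the strictly quasiconcave setting, under additional hypotheses or for three objectives, see Benoist (2001), Benoist and Popovici (2001), and Huy and Yen (2005).

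**Proposition 4.1** *If $D$ is nonempty and bounded, then $f(E(P))$ is contractible.*

*Proof* Put $F=f(E(P))$ and take $K=D$ in Lemma 3.1. Every point of $L(r(v))$ is then efficient, so $r$ maps $\Omega$ into $F$. Choose $w^0$ with $w^0<f(x)$ for all $x\in D$, and define $H\colon F\times[0,1]\to F$ by

$$H(w,0)=w,\qquad H(w,t)=r\big((1-t)w+tw^0\big)\quad(0<t\le1).$$

For $t>0$ the argument of $r$ lies in $\Omega$, so $H$ is well defined and continuous there. Moreover, $H(\cdot,1)$ is constant.

Let $(w^k,t_k)\to(w,0)$ with $w\in F$. The points $H(w^k,t_k)$ lie in the compact set $f(D)$ and satisfy

$$H(w^k,t_k)\ge(1-t_k)w^k+t_kw^0.$$

Each of their cluster points $w'$ therefore belongs to $f(D)$ and satisfies $w'\ge w$. Since $w\in F$, this forces $w'=w$. Hence $H$ is continuous at $(w,0)$ too. □
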